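# THE NUMBER OF MEASUREMENTS NEEDED FOR STABLE RECOVERY BY REGULARIZED ORTHOGONAL MATCHING PURSUIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regularized Orthogonal Matching Pursuit (ROMP) stably recovers all $k$-sparse vectors in $\mathbb R^n$ from $O(k\log k\log(n/k))$ measurements, a factor $\log k$ more than Basis Pursuit needs. Can a better sensing matrix or stopping criterion remove this factor? We prove that it cannot, as long as $O(k)$ indices are selected. The lower bound assumes neither restricted isometry nor incoherence. It covers every matrix that has columns of norm at most one and produces no exact ties; almost every rescaling of the columns removes such ties. It requires $k$ and $n/k$ to exceed a fixed power of $K\log n$, where $K$ is the noise amplification.

We also show that the factor is governed by the length $B$ of the candidate list, which is $k$ in ROMP. In the same setting, for $k/\log\min(k,n/k)\le B\le k$, the optimal number of measurements has order $B\log k\log(n/k)$. With $B=\lceil k/\log k\rceil$ and a residual stopping criterion, $O(k\log n)$ Gaussian measurements give constant noise amplification.

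***Index Terms*—** Compressed Sensing, Regularized Orthogonal Matching Pursuit, Lower Bounds, Stability, Sudakov Minoration.

## 1. INTRODUCTION

Compressed sensing asks for the reconstruction of a vector $v\in\mathbb R^n$ with at most $k$ nonzero entries from

$$y=\Phi v+e, \tag{1}$$

where $\Phi\in\mathbb R^{m\times n}$, $m\ll n$, and $e$ is noise. Most guarantees are phrased through the following quantity.

**Definition 1.** *The restricted isometry constant $\delta_q$ is the least $\delta$ such that $(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2$ for all $q$-sparse $x$.*

Candès, Romberg and Tao [1] proved that Basis Pursuit is stable when $\delta_{4k}$ is below an absolute constant. A Gaussian matrix meets this condition with $O(k\log(n/k))$ rows.

Needell and Vershynin [2] obtained uniform guarantees for a greedy method, ROMP. Its stability was studied by the same authors [3] and by Nguyen and Tran [4], who stop the algorithm when the residual is comparable to the noise. These analyses need an isometry constant of order $1/\sqrt{\log k}$, which a Gaussian matrix provides with $O(k\log k\log(n/k))$ rows. Needell and Vershynin suggested that the logarithm might be an artifact. Nguyen and Tran, pointing to its cost in measurements, conjectured that it can be dropped.

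The later analyses of Davenport and Wakin [5] and Blanchard et al. [6] keep the logarithm. Other greedy methods avoid it: CoSaMP [7], Orthogonal Matching Pursuit (OMP) with extra iterations [8], and generalized OMP [9]. Negative results for OMP were given by Rauhut [10] for random matrices and by Mo and Shen [11] for a specially built matrix. We know of no published lower bound on the number of measurements for ROMP beyond those valid for all decoders.

A counterexample to an isometry condition would not settle the number of measurements, since that condition is only sufficient. Some other matrix, perhaps a highly coherent one, might suit ROMP better. This paper therefore asks how many rows the *best* matrix needs. We prove that Gaussian matrices are optimal for stable recovery with $O(k)$ selected indices, among matrices without exact ties and for $k$ between $\mathrm{polylog}(n)$ and $n/\mathrm{polylog}(n)$. In particular, the conjecture of [4] is false. Its goal can still be reached by shortening the candidate list, and we determine the order of the shortening required.

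Section 2 collects notation and tools, Section 3 states the algorithm, and Section 4 recalls the known guarantee. The new theorems appear in Section 5 and are proved in Section 6. Two routine lemmas are proved in the appendix.

## 2. NOTATION AND TOOLS

Logarithms are natural. The letters $c,C,n_0$ denote positive absolute constants. We write $u_{|S}$ for the restriction of a vector to $S$ and call $\|u_{|S}\|_2^2$ the *energy* of $S$. The magnitudes of the entries of $u$, in decreasing order, are $u_{(1)}\ge u_{(2)}\ge\cdots$. The coordinate vectors are $\mathbf e_i$.

The columns of $\Phi$ are $\varphi_i$, and those indexed by $S$ form $\Phi_S$. The orthogonal projection onto their span is $P_S$, and $P_S^\perp=\mathrm{Id}-P_S$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Every square matrix satisfies

$$(\operatorname{tr}X)^2\le\operatorname{rank}(X)\,\|X\|_F^2, \tag{2}$$

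which is the inequality behind the Welch bound [12].

**Proposition 1.** *Let $q\ge2$, and let $\omega_1,\dots,\omega_q\in\mathbb R^s$ have pairwise Euclidean distances at least $\Delta>0$. Suppose $\|\omega_h\|_\infty\le\Delta/\sqrt{\log q}$ for all $h$. If $\varepsilon$ is uniform on $\{\pm1\}^s$, then for an absolute constant $c_1>0$,*

$$\mathbb P\Big(\max_h|\langle\varepsilon,\omega_h\rangle|\ge c_1\Delta\sqrt{\log q}\Big)\ge\frac18 .$$

Indeed, call the maximum $Z$. Talagrand's minoration ([13], stated as Theorem 2.7 in [14]) gives $\mathbb EZ\ge c\min\{\Delta\sqrt{\log q},\ \Delta^2/\max_h\|\omega_h\|_\infty\}$. The Khinchin–Kahane inequality [15] gives $\mathbb EZ^2\le2(\mathbb EZ)^2$. By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $1/8$.

## 3. ALGORITHM

We treat the length $B$ of the candidate list as a parameter, with $1\le B\le k$. The algorithm of [2], [3], [4] is the case $B=k$.

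**Algorithm $\mathrm{ROMP}_B$**

INPUT: the matrix $\Phi$, the vector $y$ and the integer $B$.

OUTPUT: an index set $I_t$ and an estimate $v_t$.

PROCEDURE:

1. ***Initialize***: Put $t=0$, $I_0=\emptyset$, $v_0=0$, $r_0=y$.
2. ***Stopping***: Compute $u=\Phi^*r_t$. Halt if $u=0$ or if the stopping criterion is met.
3. ***Identify***: Let $J$ index the $B$ largest nonzero entries of $u$ in magnitude, or all nonzero entries if there are fewer.
4. ***Regularize***: Call a set *comparable* if $|u(i)|\le2|u(j)|$ for all $i,j$ in it. Let $J_0$ be a comparable subset of $J$ of maximal energy.
5. ***Update***: Put $I_{t+1}=I_t\cup J_0$. Let $v_{t+1}$ minimize $\|y-\Phi x\|_2$ over $x$ supported in $I_{t+1}$, and put $r_{t+1}=y-\Phi v_{t+1}$. Increase $t$ and return to step 2.

Non-unique choices are made by any fixed rule. We write $J_0(u)$ for the set chosen from $u$ and $W(u)$ for its energy, with $J_0(0)=\emptyset$. The *run* on $y$ is the sequence of iterates obtained with no stopping criterion. Since $r_t=P_{I_t}^\perp y$, the vector $u$ vanishes on $I_t$. Each iteration thus selects only new indices, and the run is finite.

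## 4. THE KNOWN GUARANTEE

**Theorem 1** (Needell and Vershynin [3]). *Suppose $(1-\epsilon)\|x\|_2\le\|\Phi x\|_2\le(1+\epsilon)\|x\|_2$ for all $4k$-sparse $x$, with $\epsilon=0.01/\sqrt{\log k}$. Stop $\mathrm{ROMP}_k$ after $k$ iterations or when $|I_t|\ge2k$. Then $\|v-v_t\|_2\le104\sqrt{\log k}\,\|e\|_2$ for every $k$-sparse $v$ and every $e$.*

Here, as in [4], at most $3k$ indices are selected. The next definition describes such a guarantee without reference to a stopping criterion.

**Definition 2.** *Fix $k$ and $B$, and let $N\ge k$ and $K\ge1$. Let $\Phi$ have columns of norm at most one.*

- *$\Phi$ is **$(N,K)$-stable** if, for every $k$-sparse $v$ and every $e$, the run on $\Phi v+e$ contains an iterate with $|I_t|\le N$ and $\|v-v_t\|_2\le K\|e\|_2$.*
- *$\Phi$ is **$N$-exact** if, for every $k$-sparse $v$, the run on $\Phi v$ contains an iterate with $|I_t|\le N$ and $\operatorname{supp}v\subset I_t$.*

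A stable matrix is exact, as one sees by taking $e=0$. An exact matrix has no nonzero $k$-sparse vector in its kernel, so $m\ge k$. Lower bounds under Definition 2 apply to every stopping criterion, even one that knows $v$.

## 5. THE OPTIMAL NUMBER OF MEASUREMENTS

### 5.1. Lower bounds

We exclude exact coincidences in the comparisons made by the algorithm.

**Definition 3.** *A vector is **tie-free** if no two of its nonzero entries have magnitudes in the ratio $2:1$, and distinct subsets of its support have distinct energies. A matrix $\Phi$ is tie-free if $\Phi^*P_I^\perp\varphi_i$ is tie-free for all $I$ and $i$.*

Every matrix becomes tie-free under almost every rescaling of its columns (Lemma 2), including rescalings arbitrarily close to the identity. In particular, a Gaussian matrix is tie-free almost surely.

**Theorem 2.** *Let $n\ge n_0$ and $\min(B,n/k)\ge(K\log n)^{500}$. Every tie-free $(N,K)$-stable matrix satisfies*

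$$m\ \ge\ c\,\frac kN\,B\log B\,\log\frac nB. \tag{3}$$

For the original algorithm, $B=k$ and $N=3k$, and (3) reads $m\ge ck\log k\log(n/k)$. This matches Theorem 1. The bound is unaffected if the noise amplification is allowed to grow to a small power of $\min(k,n/k)$.

One might keep only the residual criterion of [4] and select as many indices as least squares can determine, namely $m$. For well-conditioned matrices this does not help, even without noise.

**Theorem 3.** *Let $\beta,\kappa\ge1$, $n\ge n_0$ and $\min(B,n/k)\ge(\kappa\log n)^{500}$. Let $\Phi$ be tie-free and $N$-exact for some $N\le m$, with $\|\Phi_J\|^2\le\beta$ whenever $|J|\le B$. Assume that either*

*(a) $\|\Phi x\|_2^2\ge\|x\|_2^2/\kappa$ for all $(N+1)$-sparse $x$, or*

*(b) all eigenvalues of $\Phi\Phi^*$ are at least $n/(\kappa m)$.*

*Then*

$$m\ \ge\ \frac{c}{\beta\kappa}\,B\log B\,\log\frac nB. \tag{4}$$

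A unit-norm tight frame satisfies (b) with $\kappa=1$. A matrix with $\delta_{3k+1}\le1/2$, divided by $\sqrt{3/2}$, satisfies (a) with $N=3k$, $\beta=1$ and $\kappa=3$. This gives the following.

**Corollary 1.** *Let $n\ge n_0$ and $\min(k,n/k)\ge(3\log n)^{500}$. For every tie-free matrix with $\delta_{3k+1}\le1/2$ and $m<ck\log k\log(n/k)$, there is a $k$-sparse signal that $\mathrm{ROMP}_k$ fails to recover from noiseless data with at most $3k$ indices.*

Gaussian matrices with $O(k\log(n/k))$ rows have $\delta_{3k+1}$ below any prescribed constant. Hence no constant isometry condition suffices for ROMP.

### 5.2. A matching upper bound

For $B<k$, the bound (3) leaves room for fewer measurements. To attain it we control several singular values of the Gram error at once. Let $E_U=\Phi_U^*\Phi_U-\mathrm{Id}$, with singular values $s_1(E_U)\ge s_2(E_U)\ge\cdots$, and define

$$\delta_{q,p}=\max_{|U|=q}\Big(\sum_{l=1}^p s_l(E_U)^2\Big)^{1/2}.$$

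Thus $\delta_q=\delta_{q,1}\le\delta_{q,p}$.

**Theorem 4.** *Let $1\le B\le k\le n/3$, and put*

$$g=\sqrt{1+\frac{B\log B}{k}},\qquad p=\Big\lfloor\frac{k}{2B}\Big\rfloor+1 .$$

*Suppose $\delta_{3k,p}\le1/(24g)$. For every $k$-sparse $v$ and every $e$ with $\|e\|_2\le\eta$, the run of $\mathrm{ROMP}_B$ reaches an iterate with*

$$\|r_t\|_2\le(1+48g)\,\eta. \tag{5}$$

*The first such iterate has $|I_t|\le2k$ and $\|v-v_t\|_2\le71g\,\eta$.*

*A matrix with independent $N(0,1/m)$ entries meets the hypothesis with probability at least $1-\exp(-k)$ if*

$$m\ \ge\ C\,(k+B\log B)\Big(\frac kB+\log\frac nk\Big). \tag{6}$$

For $k\ge3$ and $B=\lceil k/\log k\rceil$ we have $g\le\sqrt3$. Then $O(k\log n)$ Gaussian measurements give error at most $125\eta$. The regularization step and the budget of $2k$ indices are unchanged.

**Corollary 2.** *Let $n\ge n_0$, $\min(k,n/k)\ge(\log n)^{800}$ and $k/\log\min(k,n/k)\le B\le k$. The least number $m^*$ of rows of a tie-free $(3k,75g)$-stable matrix for $\mathrm{ROMP}_B$ satisfies*

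$$c\,B\log k\,\log\frac nk\ \le\ m^*\ \le\ C\,B\log k\,\log\frac nk .$$

For the lower bound, note that $75g\le(\log n)^{0.55}$ and $B\ge\max\{(\log n)^{799},\sqrt k\}$, and apply Theorem 2. For the upper bound, use $k/B\le\min\{\log k,\log(n/k)\}$ in (6) and take $\eta=\|e\|_2$. Dividing the matrix by $\sqrt{25/24}$ makes its column norms at most one and keeps the amplification below $75g$.

These results have limits. The exponents $500$ and $800$ are not optimized, so the lower bounds are asymptotic statements. We do not know whether Theorems 2 and 3 hold for matrices with exact ties, or whether the factor $k/N$ in (3) is needed when $N/k\to\infty$.

## 6. PROOFS OF THEOREMS 2, 3 AND 4

The lower bounds have two ingredients. Lemma 3 shows that a successful algorithm has a state from which no sparse signal triggers a large selection. Lemma 4 shows that such a state requires many rows. Throughout, $n$ is large whenever the hypothesis $n\ge n_0$ is in force.

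### 6.1. Reduction to one iteration

The first lemma is a form of the dyadic argument in [2, Lemma 3.7].

**Lemma 1.** *For every $u$ and every $j\le B$, we have $j\,u_{(j)}^2\le\frac43W(u)$. Consequently, if $|T|\le k$,*

$$\|u_{|T}\|_2^2\le\tfrac43\,L\,W(u),\qquad L=1+\log B+k/B. \tag{7}$$

*Proof.* Suppose $\lambda=u_{(j)}>0$. The indices of $J$ with magnitudes in $[2^i\lambda,2^{i+1}\lambda)$ form a comparable set, so there are at most $W(u)/(4^i\lambda^2)$ of them. Summing over $i\ge0$ proves the first claim. For (7), sum the first claim over $j\le B$, and use $u_{(j)}\le u_{(B)}$ for $B<j\le k$. □

Call $v$ *generic* if $\Phi^*P_I^\perp\Phi v$ is tie-free for every $I$. The next lemma is proved in the appendix.

**Lemma 2.**

*(a) For every $\Phi$ and almost every diagonal matrix $\Lambda$, the matrix $\Phi\Lambda$ is tie-free.*

*(b) If $\Phi$ is tie-free, then for each $T$ almost every vector supported in $T$ is generic.*

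*(c) The map $J_0(\cdot)$ is constant near each nonzero tie-free vector.*

We now restart the algorithm by adding a much smaller signal to one that it has finished recovering. The projected matrix below, and signals with widely separated magnitudes, were used for positive results in [5].

**Lemma 3.** *Let $k\ge2$, let $\Phi$ be tie-free and $N$-exact, and put $R=2N/k$. There is a set $I$ with $|I|\le N$ such that the matrix $A=P_I^\perp\Phi$, with columns $a_i$, has the following properties.*

*(a) $|J_0(A^*Ax)|\le R\,|\operatorname{supp}x|$ for every generic $x$ with $|\operatorname{supp}x|\le k/2$.*

*(b) Any $\lfloor k/2\rfloor$ columns $a_i$ with $i\notin I$ are linearly independent.*

*(c) If $\Phi$ is $(N,K)$-stable, then $\|a_i\|_2\ge1/K$ for all $i\notin I$.*

*Proof.* For $k$-sparse $v$, let $I(v)$ be the last set in the run on $\Phi v$. The residual vanishes once the support is covered, so $\operatorname{supp}v\subset I(v)$ and $|I(v)|\le N$. Among generic $k$-sparse vectors, choose $v$ to maximize

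$$|I(v)|-R\,|\operatorname{supp}v|.$$

The zero vector is generic and gives the value zero. Hence $|\operatorname{supp}v|\le N/R=k/2$.

Put $I=I(v)$. Applying Lemma 2(c) at each iteration gives an open neighborhood of $\Phi v$ on which every run passes through the same sets up to $I$.

(a) We may assume $A^*Ax\ne0$. For small $\epsilon>0$, the run on $\Phi(v+\epsilon x)$ reaches $I$. Its next observation vector is $\epsilon A^*Ax$, which is tie-free, so it next selects $J_0(A^*Ax)$. By Lemma 2(c), the same happens for all signals close enough to $v+\epsilon x$. By Lemma 2(b), one of them, $v'$, is generic and supported in $\operatorname{supp}v\cup\operatorname{supp}x$. It is $k$-sparse, and $|I(v')|\ge|I|+|J_0(A^*Ax)|$. The maximality of $v$ gives (a).

(b) Suppose $Ax=0$, where $x\ne0$ has at most $k/2$ nonzero entries, all outside $I$. For small $\epsilon$, the run on $\Phi(v+\epsilon x)$ reaches $I$ with zero residual. It ends without covering the support, contrary to exactness.

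(c) Consider

$$y=\Phi v+\epsilon P_I\varphi_i=\Phi(v+\epsilon\mathbf e_i)-\epsilon a_i .$$

For small $\epsilon>0$, the run on $y$ reaches $I$ with zero residual and ends there. All its iterates vanish at $i$. Stability, applied to the signal $v+\epsilon\mathbf e_i$ and the noise $-\epsilon a_i$, gives $\epsilon\le K\epsilon\|a_i\|_2$. □

### 6.2. Small selections require many rows

**Lemma 4.** *Let $n\ge n_0$, $Q\ge\log^2n$ and $Q^{200}\le\min(B,n/B)$. Let $1\le R\le Q$ and $\alpha\ge1/Q$. Let $A$ have rank $d$ and $n$ columns $a_i$ of norm at most one. Assume that:*

- *at least $n/Q$ columns satisfy $\|a_i\|_2^2\ge\alpha$;*
- *$\|A_J\|^2\le\beta$ whenever $|J|\le B$;*
- *whenever $|T|\le B/2$, almost every $x$ supported in $T$ satisfies $|J_0(A^*Ax)|\le R|T|$.*

*Then*

$$d\ \ge\ c\,\frac{B\log B\,\log(n/B)}{\min(R,\ \beta/\alpha)} .$$

The proof uses a random signal whose energy is spread almost evenly over about $\log B$ dyadic scales, with a slight tilt towards the small entries. The tilt forces ROMP to select small entries, and by hypothesis it selects few of them, so $W$ is small. Low rank, however, forces $B$ entries of the observation vector to be fairly large, so $W$ is large.

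*Proof.* Since $\beta/\alpha\ge1$, we may assume $d\le BQ$. Put

$$\nu=n/B,\qquad D=B^{1/200},\qquad b=Q^2/\sqrt B,\qquad S=\{i:\|a_i\|_2^2\ge\alpha\}.$$

We will repeatedly use

$$Q\le D,\qquad Q^{200}\le\nu,\qquad b\le D^{-98},\qquad |S|\ge B\nu/Q,\qquad |S|/d\ge\nu/Q^2 .$$

All $o(1)$ terms tend to zero as $n\to\infty$, uniformly in the other parameters.

**Step 1: normalization.** Let $G=A^*A$. Its entries have magnitude at most one, so the hypothesis with $|T|=1$ gives $W(G\mathbf e_i)\le R$ for every $i$. By Lemma 1, for $j\le B$ the $j$-th largest magnitude in any column of $G$ is at most $\sqrt{4R/(3j)}$. The same holds for rows, because $G$ is symmetric.

For $i\in S$, let $\pi(i)$ be the position of an entry of largest magnitude in column $i$. That magnitude is at least $\|a_i\|_2^2\ge1/Q$. Define the $n\times|S|$ matrix

$$M_{ji}=G_{ji}/G_{\pi(i),i}.$$

It has rank at most $d$, and $|M_{ji}|\le1=M_{\pi(i),i}$. For $j\le B$, the $j$-th largest magnitude in any row or column of $M$ is at most $Q^2/\sqrt j$. Every row and every column of $M$ therefore has two properties:

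- **(P1)** For $\tau\ge b$, fewer than $Q^4/\tau^2$ entries exceed $\tau$ in magnitude.
- **(P2)** The entries exceeding $b$ in magnitude have total energy at most $Q^4(1+\log B)\le Q^5$.

By (P1) with $\tau=1/2$, the map $\pi$ takes each value at most $4Q^4$ times.

**Step 2: the signal.** Put $\theta=1/\log D$ and $s=\lceil D^{20}\rceil\le B/2$. Let $\rho$ have density $\gamma t^{-3-\theta}$ on $[1,D]$. The normalizing constant satisfies $2\le\gamma\le3$, and

$$\log D\ \le\ \mathbb E\rho^2=\gamma(1-D^{-\theta})/\theta\ \le\ 2\log D. \tag{8}$$

For $l=1,\dots,s$, take a uniform index $i_l\in S$, a copy $\rho_l$ of $\rho$ and a uniform sign $\varepsilon_l$, all independent. Set

$$x=\sum_l\frac{\varepsilon_l\rho_l}{G_{\pi(i_l),i_l}}\,\mathbf e_{i_l},\qquad u=Gx,\qquad\text{so that}\quad u(j)=\sum_l\varepsilon_l\rho_lM_{j,i_l}.$$

Let $\tau=D^{-24}$ and $\xi=D^{-2}$. By (P1), each row and column of $M$ has at most $D^{52}$ entries exceeding $\tau$ in magnitude. The probability that some row $j$ has $|M_{j,i_l}|>\tau$ for two values of $l$ is thus at most $s^2D^{104}/|S|=o(1)$. In Steps 2 and 3 we work outside this event.

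The indices $i_l$ are then distinct, since $M_{\pi(i),i}=1$. Given these indices, $x$ has a density on its support. Hence, almost surely,

$$|J_0(u)|\le Rs. \tag{9}$$

Put $z_j=\rho_l|M_{j,i_l}|$ if $|M_{j,i_l}|>\tau$ for some $l$, and $z_j=0$ otherwise. Then

$$\big|\,|u(j)|-z_j\big|\le sD\tau\le\xi . \tag{10}$$

At most $sD^{52}<B$ of the $z_j$ are nonzero. So every $j$ with $|u(j)|>\xi$ belongs to the candidate list $J$.

We next find how the energy of the $z_j$ is distributed. For $t\ge1/D$, let

$$Y_l(t)=\sum_j\rho_l^2M_{j,i_l}^2\,\mathbf 1\{\rho_l|M_{j,i_l}|\ge t\}.$$

Only entries with $|M_{j,i_l}|\ge D^{-2}>\tau$ contribute. Hence $\sum_lY_l(t)=\sum_jz_j^2\mathbf 1\{z_j\ge t\}$.

Unconditionally, the $Y_l(t)$ are independent and identically distributed, and (P2) gives $0\le Y_l(t)\le D^7$. A change of variables gives $\mathbb EY_l(t)=H(t,\infty)$, where

$$H(t_1,t_2)=\int_{t_1}^{t_2}f(t)\,\frac{dt}t,\qquad f(t)=\frac{\gamma\,t^{-\theta}}{|S|}\sum_{i\in S}\sum_j|M_{ji}|^{2+\theta}\,\mathbf 1\{t/D\le|M_{ji}|\le t\}.$$

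The function $H(t,\infty)$ is continuous and nonincreasing, and it vanishes for $t\ge D$. Choose $O(D^8)$ points from $1/D$ to $D$ such that it changes by at most $1/(2D)$ between consecutive points. At each point, Hoeffding's inequality shows that $s^{-1}\sum_lY_l(t)$ is within $1/(2D)$ of its mean, except with probability $2\exp(-D^4/2)$. By monotonicity in $t$, with probability $1-o(1)$,

$$\Big|\sum_jz_j^2\,\mathbf 1\{t_1\le z_j\le t_2\}-sH(t_1,t_2)\Big|\le\frac{2s}D\qquad\text{for all }1/D\le t_1\le t_2. \tag{11}$$

**Step 3: $W(u)$ is small.** We show that (9)–(11) imply

$$W(u)\le36\,s\,\min(R,\beta/\alpha). \tag{12}$$

Let $\lambda$ be the smallest magnitude of $u$ on $J_0(u)$.

For $t\ge1$ the restriction $|M_{ji}|\le t$ is void, so $t^\theta f(t)$ is nonincreasing on $[1,\infty)$. The entries $M_{\pi(i),i}=1$ show that $f\ge1$ on $[1,2]$. Thus $H_0:=H(1,2-3\xi)\ge1/2$.

By (10), the indices with $1\le z_j\le2-3\xi$ have $1-\xi\le|u(j)|\le2-2\xi$. They form a comparable subset of $J$, and (11) gives

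$$W(u)\ge(1-O(1/D))\,sH_0. \tag{13}$$

Suppose $\lambda\ge3$, and put $t=\lambda-\xi\ge2$. Every $j\in J_0(u)$ has $t\le z_j\le(2+2\xi)t$. The monotonicity just noted gives

$$H(t,(2+2\xi)t)\le2^{-\theta}H(1,2+2\xi)\le2^{-\theta}\,\frac{\log(2+2\xi)}{\log(2-3\xi)}\,H_0 .$$

So $W(u)\le2^{-\theta}(1+O(1/D))sH_0$. This contradicts (13), because $\theta=1/\log D$ is much larger than $1/D$. Hence $\lambda<3$, all selected magnitudes are below $6$, and (9) gives $W(u)\le36Rs$.

For the other half of (12), note that for $t\ge1/D$ fewer than $B$ entries of each column contribute to $f(t)$, by (P1). In column $i$ their energy is at most $\beta\|a_i\|_2^2/G_{\pi(i),i}^2\le\beta/\alpha$. They also satisfy $|M_{ji}|^\theta t^{-\theta}\le1$. Thus $f(t)\le3\beta/\alpha$.

If $\lambda\ge2/D$, every selected $j$ has $\lambda/2\le z_j\le4\lambda$ and $|u(j)|\le2z_j$. Then (11) gives

$$W(u)\le4s\big(3(\beta/\alpha)\log8+2/D\big)\le36s\beta/\alpha.$$

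If $\lambda<2/D$, then (9) gives $W(u)\le16Rs/D^2\le s$. This proves (12), which therefore holds with probability $1-o(1)$.

**Step 4: low rank separates the rows.** For $h\in S$, let $w_h\in\mathbb R^S$ be row $\pi(h)$ of $M$, so that $w_h(h)=1$. Write $w_h=w_h'+w_h''$, where $w_h''$ consists of the entries exceeding $b$ in magnitude. By (P2), $\|w_h''\|_2^2\le Q^5$. Call $h$ and $i$ *close* if

$$\|w_h'-w_i'\|_2^2\le|S|/(100d).$$

Let $S_1$ be the set of indices that are close to more than $Q^9$ indices. We claim that $|S_1|\le|S|/2$.

For a given $i$, at most $(4Q^4)^2\le Q^9$ indices $h$ have $|w_h(i)|>1/2$, by (P1) and the bound on the multiplicity of $\pi$. So each $i\in S_1$ has a close index $h(i)$ with $|w_{h(i)}(i)|\le1/2$.

Let $X$ be the $S_1\times S_1$ matrix whose $i$-th row is the restriction of $w_i-w_{h(i)}$. Its rank is at most $d$, and its diagonal entries are at least $1/2$. Each row has squared norm at most

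$$\Big(\sqrt{|S|/(100d)}+2Q^{5/2}\Big)^2\le|S|/(25d).$$

By (2), $|S_1|^2/4\le|S_1||S|/25$, and the claim follows.

**Step 5: $W(u)$ is large.** Draw $q=\lceil\nu^{1/4}\rceil$ *probes* uniformly from $S\setminus S_1$, independently of each other and of the signal. The probability that two probes are close, which includes being equal, is at most $2q^2Q^9/|S|=o(1)$.

For a probe $h$, put $\omega_h=(\rho_lw_h'(i_l))_{l\le s}$. Then $\|\omega_h\|_\infty\le Db$, and

$$u(\pi(h))=\langle\varepsilon,\omega_h\rangle+\sum_l\varepsilon_l\rho_lw_h''(i_l). \tag{14}$$

Let $\Delta^2=s\log D/(200d)$. Since $db^2\le Q^5\le D^5$,

$$\Delta^2/(Db)^2\ge D^{12}\ge\log q. \tag{15}$$

If $h$ and $h'$ are not close, then $\|\omega_h-\omega_{h'}\|_2^2$ is a sum of $s$ independent variables in $[0,4D^2b^2]$. By (8), its mean is at least $2\Delta^2$. By Chernoff's inequality and (15), it falls below $\Delta^2$ with probability at most $\exp(-D^{12}/16)$. As $\log q\le D$, the vectors $\omega_h$ of the probes are pairwise $\Delta$-separated with probability $1-o(1)$.

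Apply Proposition 1 conditionally on everything except the signs. With probability at least $1/8-o(1)$, some probe satisfies

$$|\langle\varepsilon,\omega_h\rangle|\ge c_1\Delta\sqrt{\log q}.$$

The last sum in (14) has second moment at most $2s(\log D)Q^5/|S|\le400\Delta^2Q^7/\nu$. By Chebyshev's inequality, its magnitude is at most $c_1\Delta/2$ for all probes, except with probability $O(qQ^7/\nu)=o(1)$.

Finally, the probes are independent of $u$, and at most $4Q^4B$ indices $h$ have $\pi(h)\in J$. The probability that some probe has $\pi(h)\in J$ is therefore at most $8qQ^5/\nu=o(1)$.

So with probability at least $1/8-o(1)$, an entry of $u$ *outside* the candidate list has magnitude at least $\frac12c_1\Delta\sqrt{\log q}$. Then $u_{(B)}$ is at least as large, and Lemma 1 gives

$$W(u)\ge\tfrac34B\,u_{(B)}^2\ge c\,\frac{s\,B\log B\,\log\nu}{d}. \tag{16}$$

With positive probability (12) and (16) hold together. Comparing them proves the lemma. □

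### 6.3. Theorems 2 and 3

*Proof of Theorem 2.* If $N>k\log^2n$, then (3) follows from $m\ge k\ge B$. Otherwise put $Q=5(K\log n)^2$. Then $Q^{200}\le(K\log n)^{500}\le\min(B,n/B)$ and $R=2N/k\le Q$.

Take $A$ from Lemma 3. By part (c) of that lemma, at least $n-N\ge n/2$ of its columns have squared norm at least $\alpha=K^{-2}$. Part (a) and Lemma 2(b) supply the last hypothesis of Lemma 4, and $\beta=B$ is admissible. Lemma 4 gives $m\ge d\ge cB\log B\log(n/B)/R$. □

*Proof of Theorem 3.* We may assume $m\le B\log^2n$. Put $Q=5(\kappa\log n)^2$ and take $A$ from Lemma 3. As before, $Q^{200}\le\min(B,n/B)$, $R=2N/k\le Q$, $n-N\ge n/2$, and the last hypothesis of Lemma 4 holds. Projection does not increase norms, so $\|A_J\|^2\le\beta$ for $|J|\le B$.

*Case (a).* For $i\notin I$ we have $a_i=\Phi x$, where $x$ is $(N+1)$-sparse and $x(i)=1$. So $\|a_i\|_2^2\ge1/\kappa$, and Lemma 4 with $\alpha=1/\kappa$ gives (4).

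*Case (b).* Here $\Phi$ has full row rank, so $d=\operatorname{rank}A=\operatorname{tr}P_I^\perp$. With $\alpha=d/(2\kappa m)$,

$$\sum_i\|a_i\|_2^2=\operatorname{tr}(P_I^\perp\Phi\Phi^*)\ge2\alpha n .$$

Each term is at most one, so at least $\alpha n$ terms are at least $\alpha$. Lemma 3(b) gives $d\ge\lfloor k/2\rfloor\ge2k/5$, and hence $\alpha\ge1/(5\kappa\log^2n)\ge1/Q$. Lemma 4 yields

$$d\ge c\,B\log B\,\log(n/B)\cdot\frac{d}{2\kappa m\beta}.$$

Cancelling $d$ gives (4). □

### 6.4. Theorem 4

The proofs in [2], [3], [4] aim to make every iteration select mostly correct indices until the noise level is reached. We keep their use of comparability, but allow some iterations to go wrong. The wrong indices chosen at different times are disjoint, so all such iterations can be charged to the single quantity $\delta_{3k,p}$.

*Proof.* Put $T=\operatorname{supp}v$ and $\sigma=1/(24g)$, and let $L$ be as in (7). Since $p\ge k/(2B)$ and $BL\le2kg^2$,

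$$\sigma\le\tfrac1{12}\sqrt{p/L}. \tag{17}$$

Call an iteration *bad* if more than a third of $J_0$ lies outside $T$. The other iterations together select at most $k/2$ indices outside $T$. So, as long as at most $p-1$ bad iterations have occurred,

$$|T\cup I_t|\le k+k/2+(p-1)B\le2k. \tag{18}$$

Consider such a time $t$ at which (5) fails. Put $z=v-v_t$, so that $r_t=\Phi z+e$. Then $\sqrt2\|z\|_2\ge\|\Phi z\|_2>2\eta/\sigma$, that is,

$$\sqrt2\,\eta<\sigma\|z\|_2. \tag{19}$$

The restriction of $u=\Phi^*r_t$ to $V=T\cup I_t$ is $z_{|V}+E_Vz_{|V}+\Phi_V^*e$. Since $u$ vanishes on $I_t$, we get $\|u_{|T}\|_2\ge(1-2\sigma)\|z\|_2>0$. The run therefore continues, and (7) gives $W(u)\ge\|z\|_2^2/(2L)$.

Suppose this iteration is bad, and put $J_1=J_0\cap T$ and $J_2=J_0\setminus T$. Then $|J_1|<2|J_2|$. By comparability, the energy of $J_1$ is at most eight times that of $J_2$. Thus

$$\|u_{|J_2}\|_2\ge\|z\|_2/\sqrt{18L}. \tag{20}$$

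Now suppose that a $p$-th bad iteration occurs. By (18), there is a set $U$ of size $3k$ containing $T$ and all indices selected up to the end of that iteration. Work in $\mathbb R^U$.

For the $l$-th bad iteration, let $z_l$ be its vector $z$, and let $w_l$ be $u_{|J_2}/\|u_{|J_2}\|_2$, extended by zeros. The $w_l$ have disjoint supports, so they are orthonormal. Also $\langle w_l,z_l\rangle=0$, because $J_2$ is disjoint from $T\cup I_t$. Hence (20) gives

$$\frac1{\sqrt{18L}}\le\frac{\langle w_l,\ E_Uz_l+\Phi_U^*e\rangle}{\|z_l\|_2}\le\|E_Uw_l\|_2+\frac{|\langle w_l,\Phi_U^*e\rangle|}{\min_j\|z_j\|_2}.$$

Take the Euclidean norm over $l=1,\dots,p$. Ky Fan's maximum principle bounds the first term by $\delta_{3k,p}\le\sigma$. Bessel's inequality, the bound $\|\Phi_U^*e\|_2\le\sqrt2\eta$ and (19) bound the second by $\sigma$. So $\sqrt{p/(18L)}\le2\sigma$, contradicting (17).

Therefore (18) holds until (5) is met, and the run cannot end earlier. Since the run is finite, (5) is met. At that time,

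$$\|v-v_t\|_2\le\sqrt2\,(\|r_t\|_2+\eta)\le\sqrt2\,(2+48g)\eta\le71g\,\eta .$$

The assertion on Gaussian matrices follows from Lemma 5 below, since $k/\sigma^2=576(k+B\log B)$ and $p\le2k/B$. □

**Lemma 5.** *Let $p\le3k\le n$ and $0<\sigma\le1$. If $\Phi$ has independent $N(0,1/m)$ entries and $m\ge C\sigma^{-2}k\,(p+\log(n/k))$, then $\delta_{3k,p}\le\sigma$ with probability at least $1-\exp(-k)$.*

## 7. APPENDIX

*Proof of Lemma 2.* Consider the finitely many forms $u(i)^2-4u(j)^2$ with $i\ne j$, and $\|u_{|F}\|_2^2-\|u_{|F'}\|_2^2$ with $F\ne F'$. Say that a form *involves* an entry if that entry has a nonzero coefficient in it. A vector is tie-free exactly when every form involving one of its nonzero entries is nonzero at that vector.

PART (a): An invertible $\Lambda$ leaves every $P_I$ unchanged. It multiplies entry $j$ of $\Phi^*P_I^\perp\varphi_i$ by $\Lambda_{ii}\Lambda_{jj}$. A form involving a nonzero entry thus becomes a nonzero polynomial in the diagonal of $\Lambda$, and it vanishes only on a null set.

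PART (b): Fix $I$ and a form. If every entry of $\Phi^*P_I^\perp\Phi v$ that it involves vanishes for all $v$ supported in $T$, it imposes no condition. Otherwise one of these entries is nonzero at some $v=\mathbf e_i$ with $i\in T$. Since $\Phi$ is tie-free, the form is nonzero there. It is then a nonzero polynomial in $v$, and it vanishes only on a null set.

PART (c): A small perturbation preserves the order of the nonzero magnitudes, which pairs of them are comparable, and the order of the energies of subsets of the support. Entries that were zero remain too small to be comparable with the others, or to form a set of maximal energy. So $J_0$ does not change. □

*Proof of Lemma 5.* We follow the net argument of Candès and Plan [16]. Put $q=3k$, and let $\mathcal X$ be the set of $q\times q$ matrices of rank at most $p$ and unit Frobenius norm. Then

$$\Big(\sum_{l\le p}s_l(E_U)^2\Big)^{1/2}=\sup_{X\in\mathcal X}\langle E_U,X\rangle .$$

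By [16, Lemma 3.1], $\mathcal X$ has a $1/4$-net in the Frobenius norm of size at most $36^{(2q+1)p}$. The difference between a point of $\mathcal X$ and its nearest net point is a sum of two matrices of rank at most $p$ and Frobenius norm at most $1/4$. So the supremum is at most twice the maximum over the net.

For fixed $U$ and $X$, the variable $\langle E_U,X\rangle$ is the average of $m$ independent copies of $\zeta^*X\zeta-\operatorname{tr}X$, with $\zeta$ standard Gaussian. By the Hanson–Wright inequality [17], it exceeds $\sigma/2$ with probability at most $2\exp(-cm\sigma^2)$. A union bound over the net and the at most $(n/k)^{3k}$ sets $U$ completes the proof. □
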